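# The Sample–Communication Trade-off of Online Reinforcement Learning over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that explore copies of an unknown Markov Decision Process (MDP) with $S$ states, $A$ actions and horizon $H$, without a generative model. Each agent runs $T$ episodes, and the agents communicate over a graph for $R$ rounds. For every connected graph, we show that the minimax policy error over all protocols is
$$\min\left\{H,\ \sqrt{\frac{SAH^3}{NT}}+\frac{SAH^2}{T\,b(R/H)}\right\},$$
up to logarithmic factors in the error and in $R$. Here $b(\rho)$ is the size of the largest ball of radius $\rho$. The result assumes that $R$ is at least four times the diameter and that $T$ exceeds $H$ by a logarithmic factor; there is no other burn-in. On the complete graph, linear speedup to accuracy $\epsilon$ takes two rounds when $N\le H/\epsilon$, and $\tilde\Theta(H)$ rounds when $N\gg H/\epsilon$. We also attain the minimax regret with $\tilde O(H)$ network-wide exchanges, over static and time-varying networks.

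## I. Introduction

Collaboration should let $N$ agents learn $N$ times faster than one, and the basic problem is to find how much communication this takes. Maity, Zhu, Mitra and Heath [1] obtain such a speedup over a network with a number of rounds that is polylogarithmic in the sample size. Their result has no matching communication lower bound, and it assumes a generative model that supplies samples from every state. Agents that act in an environment must first find the informative states, and one agent's discovery helps the others only after it has been communicated. We therefore ask two questions. (i) (**Sample Efficiency**) Can $N$ exploring agents, however large $N$ is, match one fully adaptive learner that runs all $NT$ episodes? (ii) (**Communication Efficiency**) On a given graph, how many rounds does the best protocol need to do so?

**Related Work.** With a server and a generative model, federated Q-learning has a linear speedup [2]. Salgia and Chi [3] attain the optimal sample complexity, and prove a matching round lower bound for algorithms that average local Q-learning iterates.

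Without a generative model, speedups are known over graphs [4] and with a server [5]–[7]. The server-based methods synchronize whenever a visit count grows enough, so their round bounds are at least linear in $SAH$. Those that reach the minimax regret do so only after a burn-in, for instance $NSAH^{10}$ steps in [7].

The closest results concern batches. Zhang, Jiang, Zhou and Ji [8] attain the minimax leading term of the regret with $\tilde O(H)$ batches, but with additional terms such as $S^{11/2}A^{9/2}H^{17/2}$. Barnea, Levy and Mansour [9] show that $H$ phases suffice for reward-free exploration with polynomially many agents. Both papers show that about $H$ batches are necessary. In their models an agent cannot adapt within a batch, so these bounds do not cover agents that learn on their own between messages.

For a single learner, Zhang, Chen, Lee and Du [10] remove the burn-in using $\tilde O(SAH)$ adaptively timed policy updates. When rewards are revealed only after exploration, Ridel and Cohen [11] need $\tilde O(SAH^3/\epsilon^2+S^2AH^4/\epsilon)$ episodes. Chen and Zhang [12] remove the burn-in in the related multi-reward problem.

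We answer both questions for tabular finite-horizon MDPs.

• **Algorithmic Contribution.** We introduce Tiered-Replay Q-Iteration (`TRQI`). A leader rehearses exploration on stored transitions, and a team of agents then runs the rehearsed policies in parallel. Reusing a model across many decisions causes overfitting. We control it with logarithmically many independent planners, each consulted only when all lower ones see nothing left to explore. Their influence on the run decays geometrically, so the top planner has none and can certify the result.

• **Theoretical Contribution.** Theorems 1 and 2 give matching upper and lower bounds on every graph. The lower bound allows arbitrary local adaptation and messages of any length. Theorem 3 treats time-varying networks and regret.

Several ingredients come from earlier work. Rewarding visits to poorly known states goes back to R-max [14], and replay from queues of stored transitions appears in [15]. Lemma 1 builds on the union bound over doubling histories in [10] and on description-length arguments [16]. Independent copies are used against adaptivity in streaming [17], and our epochs are modeled on blocking flows [18]. The last step is standard pessimistic value iteration [19]. The lower bound uses combination locks, as in [8], [9], and the tree instance of [13]. The new ingredients are the decay across planners, the resulting coverage guarantee, and the counting of causal chains in the network.

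## II. Notation and Problem Formulation

**Graph Model.** The agents are the $N$ vertices of a known, connected, undirected graph $\mathcal G$ of diameter $d$. In one *round*, every agent may send a message to each neighbor. For $\rho\ge0$, let
$$b(\rho)=\max_i|\{j:\operatorname{dist}(i,j)\le\rho\}|.$$

**MDP Model.** An episode starts at a fixed state $s_1$ and has $H$ steps. We call $x=(h,s,a)$ a *triple* and write $D=SAH$ for the number of triples. A triple has a known reward $r(x)\in[0,1]$ and an unknown next-state distribution $P_x$. We write $P_xV$ and $\operatorname{Var}_x(V)$ for the mean and variance of $V(s')$ when $s'\sim P_x$.

Along a trajectory, $x_h=(h,s_h,a_h)$. A policy $\pi$ visits $x$ with probability $\mu^\pi(x)$ and has value $V^\pi=\mathbb E_\pi\sum_h r(x_h)$. Let $\pi^*$ be an optimal policy, $V^*_h$ the optimal value function at step $h$, and $V^*=V_1^*(s_1)$.

**Networked Learning Problem.** There are $T$ time slots. In each slot every agent runs one episode, with independent transitions. Its actions may depend on everything it has observed or received. A protocol places $R$ rounds before, between or after the slots, on a schedule fixed in advance. Several rounds may be consecutive. At the end, agent $i$ outputs a policy $\hat\pi_i$. We study
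$$\mathcal E^*(T,R)=\inf_{\text{protocols}}\ \sup_{\text{MDPs}}\ \max_i\ \mathbb E\big[V^*-V^{\hat\pi_i}\big].$$
The *regret* is the sum of $V^*-V^\pi$ over the policies used in all $NT$ episodes. The letters $c,C,C_0$ denote universal constants, and $\tilde O$ hides powers of $\log(2DNT/\delta)$, where $\delta$ is the failure probability.

**Remark 1.** We count rounds and do not limit message length. This strengthens the lower bound. Our algorithm transmits policies and observed transitions, and we do not claim that it minimizes bits.

## III. Tiered-Replay Q-Iteration

**Algorithm 1: Exploration routine of `TRQI`**

**Input:** tolerance $u\in(0,1]$ and an integer $L$. Set $m=L^5$ and $K=2HL$.

1. Give every triple level $\ell(x)=0$. Let $\Pi$ be an empty list.
2. For each epoch $k=1,\dots,K$:
   - Set $Y=\emptyset$.
   - While some planner $j\in[L]$ is *active*, meaning $V_1^j(s_1)>ju/L$:
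     - Take the smallest active $j$. Append its greedy policy to $\Pi$ and rehearse it once.
     - *Block* (add to $Y$) every $x$ that planner $j$ has now visited $m2^{\ell(x)}$ times at its current level.
   - The team runs each policy appended in this epoch $40L$ times.
   - Increase $\ell(x)$ by one for every $x\in Y$.
3. Return $\Pi$ and $\ell$.

The list $\Pi$ keeps repetitions, and visit counts persist across epochs until the level changes. We now define the components.

**Module 1 (Planning and Rehearsal).** The leader lists the observed next states of each triple in order of arrival and cuts the list into consecutive blocks. For $\ell=1,2,\dots$ in turn, each planner receives one *model block* and one *replay block*, both of length $m2^\ell$. Levels up to $\ell$ use fewer than $4Lm2^\ell$ entries. Let $\hat P^j_{x,\ell}$ be the empirical distribution of planner $j$'s model block.

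Put $q(x)=2^{-\ell(x)}$, and imagine that each visit to $x$ raises an *alarm* with probability $q(x)$. Each planner maximizes its estimate of the probability of an alarm. In the current *configuration* $(\ell,Y)$, planner $j$ sets $V^j_{H+1}=0$ and computes
$$Q^j(x)=\mathbf 1\{x\notin Y\}\Big[q(x)+(1-q(x))\hat P^j_{x,\ell(x)}V^j_{h+1}\Big],\qquad V_h^j(s)=\max_aQ^j(h,s,a).\tag{1}$$
These values lie in $[0,1]$. No model is needed at level $0$, and ties are broken by a fixed rule.

A *rehearsal* follows the planner's greedy policy from $s_1$. If the policy selects a blocked triple, the rehearsal ends without visiting it. Otherwise it visits $x$ and tosses an alarm coin. An alarm ends the rehearsal. Without an alarm, the next state is the first unused entry of the planner's replay block for $(x,\ell(x))$. The blocking rule ensures that such an entry exists.

**Module 2 (Parallel Collection).** Suppose the team has $b$ agents within distance $\rho$ of the leader. The routine aborts if $|\Pi|$ exceeds $4L^8D/u$, or if a block needed for a new level is incomplete at the end of an epoch. It therefore requests at most $\Gamma=160L^9D/u$ episodes.

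Reserve $2K$ batches of $\lceil\Gamma/(Kb)\rceil$ slots each. These suffice, because at most $K$ batches are full and each epoch leaves at most one batch partly filled. A batch needs $\rho$ rounds to distribute policies and $\rho$ rounds to return data. The routine thus has a fixed schedule with
$$8HL\rho\ \text{ rounds and at most }\ 4HL+\frac{320L^9D}{ub}\ \text{ slots}.\tag{2}$$

**Module 3 (Pessimistic Q-Iteration).** Given $n(x)$ fresh transitions from each triple, set $\underline V_{H+1}=0$ and work backward in $h$. Put $\underline Q(x)=0$ if $n(x)=0$. If $n(x)\ge2$, put
$$\underline Q(x)=\max\left\{0,\ r(x)+\hat v_x-\sqrt{\frac{2\hat\sigma_x^2L}{n(x)}}-\frac{5HL}{n(x)}\right\},\tag{3}$$
where $\hat v_x$ and $\hat\sigma_x^2$ are the sample mean and unbiased sample variance of $\underline V_{h+1}(s')$. Set $\underline V_h(s)=\max_a\underline Q(h,s,a)$.

The complete protocol has a radius parameter $\rho$. Its team is a largest ball of radius $\rho$, led by the center. Let
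$$b=b(\rho),\qquad u=\frac{1280L^9D}{bT},\qquad \nu=\lceil N/b\rceil.\tag{4}$$
If $u>1$, output a fixed policy. Otherwise, run Algorithm 1 and broadcast its output. All $N$ agents then share the work of running each entry of $\Pi$ another $\nu$ times, and flood the new data through the network. Each agent applies Module 3 to the first $n(x)=\nu L2^{\ell(x)}$ new transitions of every triple with $\ell(x)\ge1$, taking $n(x)=0$ for the others. It outputs the greedy policy.

## IV. Main Result

**Theorem 1.** *Let $\delta\in(0,1)$, and let $L=\lceil C\log(2DNT/\delta)\rceil$ for a sufficiently large $C$. Suppose $T\ge16HL$. For every integer $\rho\ge0$, `TRQI` uses at most $8HL\rho+2d$ rounds. With probability at least $1-\delta$, all agents output a policy $\hat\pi$ satisfying*
$$V^*-V^{\hat\pi}\le O\left(\sqrt{\frac{L^9SAH^3}{NT}}+\frac{L^9SAH^2}{T\,b(\rho)}\right).\tag{5}$$

**Theorem 2.** *Let $S\ge32$, $A\ge2$ and $H\ge16\log_2S$. For every graph and all $T\ge1$ and $R\ge0$,*
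$$\mathcal E^*(T,R)\ge c\min\left\{H,\ \sqrt{\frac{SAH^3}{NT}}+\frac{SAH^2}{T\,b(\bar\rho)\log S}\right\},\qquad\bar\rho=\frac{16R\log_2N\log_2S}{H}.\tag{6}$$
*Moreover, if $T\le H/(16\log_2S\log_2(N+1))$, then $\mathcal E^*(T,R)\ge H/4$ for every $R$.*

The proofs are in Section VI. We first discuss the consequences.

• **The Complete Trade-off.** For $R\ge4d$, take $\rho=\lfloor R/(16HL)\rfloor$ and $\delta=1/(NT)$. Then (5) and (6) give the formula in the abstract. The last part of Theorem 2 shows that the condition on $T$ is necessary up to logarithms.

• **The Price of Linear Speedup.** Let $\epsilon=\sqrt{SAH^3/(NT)}\ll H$ be the centralized rate. The second term of the formula is at most $\epsilon$ exactly when $b\ge N\epsilon/H$. So, beyond the $O(d)$ rounds for pooling data, linear speedup costs about $H\rho^*$ rounds, where $\rho^*$ is the smallest radius of a ball containing about $N\epsilon/H$ agents.

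• **Effect of Network Topology.** The graph enters through its diameter and the growth of its balls. On the complete graph, two rounds suffice when $N\le H/\epsilon$. Once $N$ is larger by a polylogarithmic factor, $\tilde\Theta(H)$ rounds are necessary and sufficient. In that regime a square grid needs about $\sqrt{NH\epsilon}$ rounds beyond pooling.

• **No Burn-In.** Data collection never uses the rewards, so by a union bound the same data serve polynomially many fixed reward functions. Even for $N=1$, Theorem 1 gives reward-agnostic learning with $\tilde O(SAH^3/\epsilon^2)$ episodes for all $\epsilon\in(0,H]$. This removes the additive term in [11].

## V. Learning over Time-Varying Networks

Now let the graph change from round to round.

**Assumption 1.** There is a known $\Phi$ such that, within any $\Phi$ consecutive rounds, a message from any agent can be relayed to every other agent.

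A static graph has $\Phi=d$. The mixing condition of [1] also implies Assumption 1. It requires that the mixing matrices have unit row and column sums, and that every product of $B$ consecutive ones is within $\omega<1$ of $\mathbf 1\mathbf 1^\top/N$ in spectral norm. A product of $kB$ matrices is then within $\omega^k$. If $\omega^k<1/N$, all its entries are nonzero, so we may take $\Phi=kB$.

**Theorem 3.** *Suppose Assumption 1 holds, and take $L$ as in Theorem 1.*

*(a) If $T\ge16HL$, then the guarantee (5) holds with $b(\rho)$ replaced by $1$ using $2\Phi$ rounds, and with $b(\rho)$ replaced by $N$ using $(8HL+2)\Phi$ rounds.*

*(b) For all $N$ and $T$, there is a protocol with $O(HL^3\Phi)$ rounds whose regret is, with probability at least $1-\delta$,*
$$\tilde O\Big(\min\big\{NTH,\ \sqrt{SAH^3NT}+NH^2\big\}\Big).$$

The regret in (b) is optimal up to logarithms, even with unlimited communication (Remark 2). The number of rounds depends on $S$, $A$ and $T$ only logarithmically.

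## VI. Analysis

Throughout, $L\ge C_0\log(2D/u)$ for a sufficiently large $C_0$. In particular $L\ge3072$, and $e^{L/4}$ exceeds each of the fixed polynomials in $L,D,1/u$ that appear below. Put $\theta=1/(16L)$. We use two standard facts.

**Fact 1** (a form of Freedman's inequality [21])**.** *Let $\xi_t$ be martingale differences with $|\xi_t|\le1/\lambda$. With probability at least $1-e^{-L}$, for all $n$,*
$$\sum_{t\le n}\xi_t\le\lambda\sum_{t\le n}\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]+L/\lambda.$$

This follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality. Taking $\lambda=1/2$, a sum $X$ of adapted indicators and the sum $F$ of their conditional means satisfy
$$|X-F|\le F/2+2L\tag{7}$$
at all times, with probability at least $1-2e^{-L}$.

**Fact 2** ([20, Theorems 4 and 10])**.** *Take $n\ge2$ i.i.d. variables in $[0,H]$ with mean $v$ and variance $\sigma^2$. With probability at least $1-5e^{-L}$,*
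$$|\hat v-v|\le\sqrt{2\hat\sigma^2L/n}+5HL/n,\qquad\hat\sigma\le\sigma+H\sqrt{2L/(n-1)}.$$

Draw in advance an infinite i.i.d. list from each $P_x$, and let the $t$-th real visit to $x$ during Algorithm 1 reveal its $t$-th entry. The *ideal run* reads its blocks directly from these lists and never aborts. The real run agrees with it until an abort. Lemmas 1–3 concern the ideal run. In it, the model blocks, replay blocks and alarm coins of all planners are independent.

The configuration changes only when triples are blocked or an epoch ends. A selected planner therefore keeps rehearsing until it blocks a triple. This must happen, because each of its rehearsals visits at least one triple. The run passes through at most $U=K(D+1)$ configurations.

Let $M_j$ be the total number of blockings by planners $j,\dots,L$, counting each blocked triple separately, and put $M_0=M_1$. For a triple $x$ at step $h$, a level $\ell\in[K]$ and a configuration $\mathsf c$, define
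$$Z^j_{x,\ell}(\mathsf c)=\theta m2^\ell\Big(\big|(\hat P^j_{x,\ell}-P_x)V^j_{h+1}\big|-\theta\operatorname{Var}_x(V^j_{h+1})\Big),$$
where $V^j$ is computed in $\mathsf c$. Let $Z^j_{x,\ell}$ be the maximum over the configurations of the run. The first lemma bounds a planner's overfitting by the activity at or above its own tier.

**Lemma 1 (Bounding Overfitting).** *With probability at least $1-4Le^{-L}$, for all $j\in[L]$,*
$$\sum_{x,\ell}(Z^j_{x,\ell}-L)_+\le L(M_j+1).\tag{8}$$

*Proof.* Fix $j$ and condition on all blocks and coins of planners $1,\dots,j-1$. Number the configurations in order of occurrence. The *record* of the run is the set of pairs $(t,x)$ such that a planner of index at least $j$ blocks $x$ from configuration $t$. It has $M_j$ elements, and there are at most $U^{2M}$ records of size $M$.

We claim that the record determines all configurations. Suppose we know the current configuration and the past rehearsals of the lower planners. We can then tell whether a lower planner is active. If one is, we can reproduce the rehearsals of the smallest such planner up to its next blocking. If none is, then either the record lists the triples blocked next, or it lists none and the epoch ends. The claim follows by induction.

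Fix a possible record, and hence a deterministic family of at most $U$ configurations. For now, take the maxima $Z^j_{x,\ell}$ over this family. Condition on planner $j$'s model blocks at steps after $h$. This fixes $V^j_{h+1}$ in every configuration, while the model blocks at step $h$ remain independent. For a fixed $V$ with values in $[0,1]$,
$$\mathbb E\,e^{\pm\theta(V(s')-P_xV)}\le e^{\theta^2\operatorname{Var}_x(V)}.$$
Hence $\mathbb E\exp Z^j_{x,\ell}(\mathsf c)\le2$, and so $\mathbb E\exp\big((Z^j_{x,\ell}-L)_+\big)\le1+2Ue^{-L}$.

The variables at step $h$ depend only on blocks at steps $h$ and later. Integrating out steps $1,2,\dots,H$ in this order gives
$$\mathbb E\exp\sum_{x,\ell}(Z^j_{x,\ell}-L)_+\le(1+2Ue^{-L})^U\le2.$$
By Markov's inequality, a given record of size $M$ violates (8) with probability at most $2e^{-L(M+1)}$. Finally, $\sum_{M\ge0}2U^{2M}e^{-L(M+1)}\le4e^{-L}$, and we take a union bound over $j$. ∎

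Let $I_j$ be the number of rehearsals by planner $j$, and let $X_j$ be the number that end in an alarm. Let $F_j$ be the sum of $q(x)$ over its visits, with $q$ evaluated at the time of each visit. Each pair $(x,\ell)$ contributes at most $m$ to $F_j$, and exactly $m$ if planner $j$ blocks it. Set
$$G_j=16L^2(F_j/m+M_{j-1}+2).$$
Planner $j$ rehearses only when it predicts more alarms than planner $j-1$ considers possible. The next lemma says that both are nearly right.

**Lemma 2 (Comparing Adjacent Planners).** *With probability at least $1-8Le^{-L}$, (8) holds, every pair $(X_j,F_j)$ satisfies (7), and*
$$(1+6\theta)X_j\ge\frac{ju}{L}I_j-2G_j\qquad(j\ge1),\tag{9}$$
$$(1-2\theta)X_j\le\frac{(j-1)u}{L}I_j+G_j\qquad(j\ge2).\tag{10}$$

*Proof.* Reveal all model blocks at the start, and reveal replay entries and coins as they are used. Each replay entry is used only once, so rehearsals follow the true transition law.

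Consider a visit to $x=(h,s,a)$ at level $\ell$, and any planner $i$. Put $w=V_h^i(s)$. Put $w'=1$ if there is an alarm, and $w'=V^i_{h+1}(s')$ otherwise. Let $v$ be the conditional variance of $w'$, so that $v\ge(1-q(x))\operatorname{Var}_x(V^i_{h+1})$. Define $\eta=q(x)(Z^i_{x,\ell})_+/(\theta m)$, with $\eta=0$ at level $0$. Writing $\mathbb E$ for expectation given the past, (1) gives the pathwise bound
$$|\mathbb Ew'-Q^i(x)|\le\eta+\theta v.$$

Let $\phi(y)=y-2\theta y^2$ and $\psi(y)=y+6\theta y^2$. On $[0,1]$ both are increasing, with Lipschitz constants at most $1$ and $2$. Also,
$$\mathbb E\phi(w')=\phi(\mathbb Ew')-2\theta v,\qquad\mathbb E\psi(w')=\psi(\mathbb Ew')+6\theta v.$$
We have $Q^i(x)\le w$, with equality for a greedy action. Therefore
$$\mathbb E\phi(w')\le\phi(w)+\eta-\theta v\quad\text{for every unblocked }x,\tag{11}$$
$$\mathbb E\psi(w')\ge\psi(w)-2\eta+4\theta v\quad\text{if }a\text{ is greedy for planner }i.\tag{12}$$

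The conditional variances of $\phi(w')$ and $\psi(w')$ are at most $v$ and $4v$. Sum over the visits of planner $j$ and apply Fact 1 with $\lambda=\theta$. The variance terms cancel, leaving
$$\sum[\psi(w')-\psi(w)]\ge-2\sum\eta-L/\theta\quad\text{for }i=j,$$
$$\sum[\phi(w')-\phi(w)]\le\sum\eta+L/\theta\quad\text{for }i=j-1.$$
In both cases, (8) and the contribution of at most $m$ per pair give
$$\sum\eta+\frac L\theta\le\frac{LF_j+mL(M_i+1)}{\theta m}+\frac L\theta\le G_j.$$

The sums telescope within each rehearsal. For $i=j$, the initial value exceeds $ju/L$. The final value is $1$ after an alarm and $0$ otherwise, since a greedy policy selects a blocked triple only at a state of value $0$. This gives (9). For $i=j-1$, the initial value is at most $(j-1)u/L$, because planner $j-1$ is inactive. The final value is $1$ after an alarm and nonnegative otherwise. This gives (10). ∎

**Lemma 3 (Geometric Decay).** *On the event of Lemma 2, $M_L=0$, all levels stay below $L$, and $|\Pi|\le4L^8D/u$.*

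*Proof.* Let $j\ge2$. Eliminating $I_j$ between (9) and (10) gives
$$(1-8j\theta+6\theta)X_j\le3LG_j.$$
The coefficient on the left is at least $1/2$. By (7), $F_j\le2X_j+4L\le12LG_j+4L$. Dividing by $m=L^5$,
$$\frac{F_j}{m}\le\frac{192}{L^2}\Big(\frac{F_j}{m}+M_{j-1}+3\Big),\qquad\text{so}\qquad\frac{F_j}{m}\le\frac{384}{L^2}(M_{j-1}+3).$$
Planner $j$ performs at most $F_j/m$ blockings. Summing over planners $j,\dots,L$, and using that $M_i$ is nonincreasing in $i$,
$$M_j\le\frac{384}{L}(M_{j-1}+3)\le\frac{M_{j-1}+3}{8}.$$
For nonnegative integers this implies $M_j\le M_{j-1}/2$. Since $M_1\le KD<2^{L-1}$, we get $M_L=0$.

Let $\ell^*\le K$ be the largest final level. Then $F_j\le mD(\ell^*+1)$ and $M_1\le D\ell^*$. From (9) and (7),
$$\frac uLI_j\le3F_j+4L+2G_j\le4mD(\ell^*+1).\tag{13}$$
If $\ell^*\ge1$, some planner has $I_j\ge m2^{\ell^*-1}$. Then (13) gives $2^{\ell^*}\le8LD(K+1)/u<2^L$. Hence $\ell^*+1\le L$, and summing (13) over $j$ bounds $|\Pi|$. ∎

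**Lemma 4 (Coverage).** *With probability at least $1-e^{-L/2}$, Algorithm 1 does not abort, and its output has the following properties.*

*(a) If $\ell(x)\ge1$, then $\sum_{\pi\in\Pi}\mu^\pi(x)\ge m2^{\ell(x)}/4$.*

*(b) Under the final levels, every policy raises an alarm in the true MDP with probability at most $4u$.*

*Proof.* Work on the event of Lemma 2. A rehearsal of $\pi$ visits $x$ with conditional probability at most $\mu^\pi(x)$. When $x$ is promoted to level $\ell$, it has had at least $m2^{\ell-1}$ rehearsed visits. Apply (7) to these visits. At that moment,
$$\sum_{\pi\in\Pi}\mu^\pi(x)\ge\tfrac23(m2^{\ell-1}-2L)\ge m2^\ell/4.$$
This proves (a).

Next apply (7) to the real visits to $x$, in the filtration of the real run. Each entry of $\Pi$ is run $40L$ times. So by the time of the promotion there are at least $5Lm2^\ell-2L\ge4Lm2^\ell$ real visits, and all required blocks are complete. With Lemma 3, induction over epochs shows that there is no abort. The total failure probability is at most $(8L+4D)e^{-L}\le e^{-L/2}$.

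For (b), fix the completed run and any policy $\pi$. Since $M_L=0$, (8) gives $Z^L_{x,\ell}\le2L$ for all pairs. Thus $\eta\le q(x)/4$ in (11) when $i=L$.

Let $(\ell_k,Y_k)$ be the last configuration of epoch $k$. In it, $V_1^L(s_1)\le u$. Run $\pi$ in the true MDP with fresh alarm coins, stopping at an alarm or before a blocked triple. Let $\kappa_k$ be the probability of an alarm. The expected sum of $q$ over the visited triples also equals $\kappa_k$. Summing (11) therefore gives $(1-2\theta)\kappa_k\le u+\kappa_k/4$, so $\kappa_k\le2u$.

Couple these $K$ experiments using one full trajectory of $\pi$ and independent uniform variables $\xi_1,\dots,\xi_H$. In experiment $k$, the coin at step $h$ signals an alarm when $\xi_h\le2^{-\ell_k(x_h)}$. Each triple lies in fewer than $L$ of the sets $Y_k$. The trajectory therefore avoids $Y_k$ entirely for at least $K-HL=K/2$ values of $k$. Levels only increase, so an alarm under the final levels forces an alarm in each of those experiments. Its probability is thus at most $(2/K)\sum_k\kappa_k\le4u$. ∎

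We turn to Module 3. For $x=(h,s,a)$, define
$$\beta(x)=r(x)+P_x\underline V_{h+1}-\underline Q(x),\qquad\Delta(x)=\underline V_h(s)-\underline Q(x)\ge0.$$
Stopping times below take values in $[H+1]$. The decision to stop at step $h$ may use $x_1,\dots,x_h$ and independent coins. Telescoping the Bellman equations gives, for every policy $\pi$ and every stopping time $\tau$,
$$V^\pi=\underline V_1(s_1)+\mathbb E_\pi\sum_h\big(\beta(x_h)-\Delta(x_h)\big),\tag{14}$$
$$V^*-\underline V_1(s_1)+\mathbb E_{\pi^*}\sum_{h<\tau}\Delta(x_h)\le\mathbb E_{\pi^*}\sum_{h<\tau}\beta(x_h)+H\,\mathbb P_{\pi^*}(\tau\le H).\tag{15}$$

**Lemma 5 (Bounding Estimation Error).** *Suppose the sizes $n(x)$ are fixed and the samples are independent. With probability at least $1-5De^{-L}$, we have $\beta\ge0$, and the following holds for every policy and all stopping times $\sigma\le\tau$. If $\mathbb P(\sigma<\tau)\le p$ and $\mathbb E\sum_{\sigma\le h<\tau}L/n(x_h)\le\chi<\infty$, then*
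$$\mathbb E\sum_{\sigma\le h<\tau}\beta(x_h)\le CH(\sqrt{p\chi}+\chi).$$

*Proof.* The function $\underline V_{h+1}$ takes values in $[0,H]$ and is independent of the samples at step $h$. Fact 2 gives, for all $x$ with $n(x)>0$,
$$0\le\beta(x)\le C\sqrt{\operatorname{Var}_x(\underline V_{h+1})L/n(x)}+CHL/n(x).$$
If $n(x)=0$, then $\beta(x)\ge0$ trivially.

Let $y$ be the expectation to be bounded, and let all sums run over $\sigma\le h<\tau$. We have $\underline V_h(s_h)-P_{x_h}\underline V_{h+1}=(r+\Delta-\beta)(x_h)$. Telescoping gives $\mathbb E\sum(r+\Delta)(x_h)\le y+Hp$. Telescoping the squares then gives
$$\mathbb E\sum\operatorname{Var}_{x_h}(\underline V_{h+1})\le H^2p+\mathbb E\sum\big[\underline V_h(s_h)^2-(P_{x_h}\underline V_{h+1})^2\big]\le3H^2p+2Hy.$$
By Cauchy–Schwarz, $y\le C\sqrt{\chi(3H^2p+2Hy)}+CH\chi$. Solving for $y$ proves the claim. ∎

**Proof of Theorem 1.** If $u>1$, then (5) is trivial. Otherwise, (2) and (4) show that exploration takes at most $T/2$ slots. The second stage needs at most $\nu|\Pi|\le NT/(160L)$ episodes, which fit in the remaining slots. Broadcasting and pooling add $2d$ rounds.

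Condition on an output of Algorithm 1 that satisfies Lemma 4, and generate the second stage from new i.i.d. lists. By Lemma 4(a) and (7), with probability at least $1-2De^{-L}$ every triple of positive level receives at least $\nu m2^{\ell(x)}/8-2L\ge n(x)$ visits. Lemma 5 applies to the first $n(x)$ entries of the new lists.

Let $\tau$ be the time of the first alarm along $\pi^*$, or $H+1$ if there is none. No triple of level $0$ occurs before $\tau$. By Lemma 4(b),
$$\mathbb E\sum_{h<\tau}\frac{L}{n(x_h)}=\frac1\nu\,\mathbb E\sum_{h<\tau}q(x_h)\le\frac{\mathbb P(\tau\le H)}{\nu}\le\frac{4u}{\nu}.$$
The greedy policy has $\Delta=0$ along its trajectories, so (14) gives $V^{\hat\pi}\ge\underline V_1(s_1)$. Now (15) and Lemma 5 yield
$$V^*-V^{\hat\pi}\le CH\big(\sqrt{u/\nu}+u\big).$$
Substituting (4) gives (5). The failure probability is at most $e^{-L/2}+7De^{-L}\le\delta$. ∎

**Proof of Theorem 2.** It suffices to prove the bound for each of the two terms separately. In both cases we bound agent 1's error on average over a random MDP.

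*The communication term.* Put $k=\lfloor\log_2(S-1)\rfloor$, $J=2^kA$ and $n=\lfloor H/(4(k+1))\rfloor$. Then $J\ge SA/2\ge32$ and $n\ge H/(16\log_2S)\ge1$. Write $b=b(\bar\rho)$, and let
$$p=\min\{1,\ nJ/(64bT)\}.$$

The MDP has live states $0,\dots,2^k-1$ and an absorbing dead state. The first step is a *gate*, which leads to state $0$ with probability $p$ and to the dead state otherwise. Then come $n$ *locks*, each of $k+1$ steps. Label the actions with bits, using both values. In the first $k$ steps of a lock, action $a$ moves state $s$ to $2s+\operatorname{bit}(a)$. The state–action pair at the last step is a *guess* among $J$ possibilities. If it equals the lock's key, the next state is $0$; otherwise it is the dead state. The keys are independent and uniform.

An episode that passes every lock earns reward $1$ in each remaining step, of which there are at least $H/2$. All other rewards are zero.

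Call a pair (agent, slot) a *point*. Add a test point $z^*=(1,T+1)$, at which agent 1 runs its output policy with the gate forced open. Write $(i,t)\prec(i',t')$ if $t<t'$ and at least $\operatorname{dist}(i,i')$ rounds lie between the two slots. This relation is transitive, and the behavior at a point $z$ depends on other episodes only at points $z'\prec z$.

For $l\in[n+1]$, let *world $l$* be the MDP modified so that locks $l,\dots,n$ reject every guess. World $n+1$ is the true MDP. Run the protocol in all worlds with the same internal randomness and gate coins. Let $\mathcal Z_l$ be the set of points whose episode in world $l$ reaches lock $l$ and guesses its key.

Suppose the episode at $z$ passes lock $l$ in world $l+1$. Then some $z'\preceq z$ belongs to $\mathcal Z_l$. Indeed, worlds $l$ and $l+1$ differ only at the correct guess for lock $l$. If there were no such $z'$, induction over time would show that all episodes at points $z'\preceq z$ coincide in the two worlds. This is impossible, since no episode passes lock $l$ in world $l$.

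Apply this for $l=n,n-1,\dots,1$. Success at $z^*$ then requires a chain
$$z_1\preceq\dots\preceq z_n\preceq z^*,\qquad z_l\in\mathcal Z_l.$$

Fix a candidate chain with $j$ distinct points other than $z^*$. All $j$ gates must be open. Moreover, the run in world $l$ does not depend on keys $l,\dots,n$. Conditioning on the gates and the internal randomness, and revealing the keys in order, shows that the chain occurs with probability at most $p^jJ^{-n}$.

We now count the candidates. There are at most $2^n$ patterns of equalities in the chain, and at most $T^j/j!$ choices of slots. Choose the agents backward from agent 1, and call a hop *long* if its graph distance exceeds $\bar\rho$. The distances sum to at most $R$, and $\bar\rho\ge R\log_2N/n$. So the number $g$ of long hops satisfies $N^g\le2^n$. There are at most $2^j$ ways to designate the long hops, and each short hop has at most $b$ choices. This gives at most $2^n(2b)^j$ sequences of agents. Therefore
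$$\mathbb P(\text{success at }z^*)\le\Big(\frac4J\Big)^n\sum_{j=0}^n\frac{(2pbT)^j}{j!}\le\Big(\frac4J\Big)^n\Big(\frac J{32}\Big)^ne^n\le\frac12.$$
The expected error is at least $pH/4$, which gives the second term of (6).

*Few slots.* Use the same MDP with $p=1$. Whatever the communication, there are at most $2^n(N+1)^T$ chains. If $T\log_2(N+1)\le n$, success has probability at most $(4/J)^n\le1/2$. The error is then at least $H/4$.

*The statistical term.* We use the instance of [13] with a binary tree. At any of the first $\lfloor H/4\rfloor$ steps, the agent may leave a waiting state for the root of a complete binary tree with between $S/8$ and $S/4$ leaves. An action at a leaf leads to an absorbing good state with probability $1/2$, and to an absorbing bad state otherwise. The good state pays $1$ in each of the last $\lceil H/2\rceil$ steps.

An *arm* is a choice of departure time, leaf and action. There are $J'\ge\max\{4,cSAH\}$ arms. Raise the success probability of one uniformly random arm by $\varepsilon=\frac18\min\{1,\sqrt{J'/(NT)}\}$.

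In the unperturbed MDP, let $t_a$ be the expected total number of pulls of arm $a$, so that $\sum_at_a\le NT$. The Kullback–Leibler divergence between the laws of all observations without and with the perturbation of $a$ is at most $4\varepsilon^2t_a$. By the inequalities of Pinsker and Jensen, the output policy pulls the perturbed arm with average probability at most
$$1/J'+\varepsilon\sqrt{2NT/J'}\le1/2.$$
The expected error is at least $\varepsilon H/4$, which gives the first term of (6). ∎

**Remark 2.** These arguments apply, with the same random MDPs, to the policy of any agent in any slot. Summing over agents and slots, the last two give expected regret $\tilde\Omega(\min\{NTH,\sqrt{SAH^3NT}+NH^2\})$ for every protocol.

**Proof of Theorem 3.** For (a), take the team to be one agent or all agents, and implement each exchange by flooding for $\Phi$ rounds. The proof of Theorem 1 is otherwise unchanged.

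For (b), use the whole network as the team, and run phases $k=0,1,\dots$ until time runs out. Put $\epsilon=H2^{-k}$. We maintain the invariant that phase $k$ starts with a table $\underline Q$ satisfying
$$\beta\ge0,\qquad V^*-\underline V_1(s_1)\le\epsilon,\qquad\mathbb E_{\pi^*}\min\Big\{H,\sum_h\Delta(x_h)\Big\}\le\epsilon.\tag{16}$$
The table $\underline Q=0$ satisfies it for $k=0$.

*One phase.* For $i=0,\dots,k$, let $w_i=2^i\epsilon$ and $u_i=\epsilon w_i/(H^2L^3)$. For $i<k$, put $p_i(x)=\Delta(x)/w_i$ if this ratio is at most $1/2$, and $p_i(x)=1$ otherwise. Put $p_k=0$.

Let $\mathcal M_i$ be the MDP in which a proposed triple $x$ is *vetoed* with probability $p_i(x)$, and a veto leads to a new absorbing state. An agent simulates $\mathcal M_i$ by tossing the veto coin before acting. After a veto, it follows the greedy policy of $\underline Q$ from the current step onward. Agents with no assigned episode also follow this greedy policy.

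Run Algorithm 1 on each $\mathcal M_i$ with tolerance $u_i$, obtaining $\Pi_i$ and $q_i$. Then run each entry of each $\Pi_i$ once more in $\mathcal M_i$. Let $n(x)$ be the maximum of $L/q_i(x)$ over the indices $i$ with $q_i(x)<1$ and $p_i(x)<1$, or zero if there is none. For such an index, a proposal of $x$ is executed with probability at least $1/2$. By Lemma 4(a) and (7), the new data contain at least $m/(16q_i(x))-2L\ge L/q_i(x)$ true transitions from $x$. Apply Module 3 with the sizes $n(x)$ to obtain the next table.

By Module 2, the phase has a fixed schedule of at least $DH^2/(N\epsilon^2)$ and at most $\tilde O(H+DH^2/(N\epsilon^2))$ slots. Hence a phase $k\ge1$ starts only if $4^{k-1}D\le NT$. There are therefore at most $L$ phases, each with at most $L$ calls to Algorithm 1, and $L$ is large enough for every call. This gives $O(HL^3\Phi)$ rounds and total failure probability at most $\delta$.

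*The invariant.* Take a true trajectory of $\pi^*$, with independent uniform variables $\zeta_h$ and $\xi_h$. Let $\sigma_i$ be the first $h$ with $\zeta_h\le p_i(x_h)$, or $H+1$ if there is none. With $\sigma_{-1}=1$, we have $\sigma_{-1}\le\sigma_0\le\dots\le\sigma_k=H+1$. Call $[\sigma_{i-1},\sigma_i)$ *segment $i$*.

For $i\ge1$, (16) bounds the probability that segment $i$ is nonempty by
$$\mathbb E\min\Big\{1,\frac{2}{w_{i-1}}\sum_h\Delta(x_h)\Big\}\le\frac{4\epsilon}{w_i}.$$
The bound $4\epsilon/w_i$ holds trivially for $i=0$.

Let $\tau$ be the first $h$ with $\xi_h\le q_i(x_h)$, where $i$ is the segment containing $h$, or $H+1$ if there is none. Before $\sigma_i$, the trajectory agrees with one of $\pi^*$ in $\mathcal M_i$. So Lemma 4(b) shows that $\tau$ lies in segment $i$ with probability at most $4u_i$. At the steps of segment $i$ before $\tau$, we have $L/n(x_h)\le q_i(x_h)$. The expected sum of $L/n(x_h)$ over these steps is thus also at most $4u_i$.

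Apply Lemma 5 to the new table, between $\sigma_{i-1}\wedge\tau$ and $\sigma_i\wedge\tau$. Writing $\beta'$ for its residual and summing over $i$,
$$\mathbb E\sum_{h<\tau}\beta'(x_h)+2H\,\mathbb P(\tau\le H)\le CH\sum_{i=0}^k\Big(\sqrt{\frac{\epsilon u_i}{w_i}}+u_i\Big)\le\frac{2C\epsilon}{\sqrt L}\le\frac\epsilon2.$$
By (14) the new table has $\underline V_1(s_1)\le V^*$. So (15) implies (16) for the new table with $\epsilon/2$. The extra term $H\,\mathbb P(\tau\le H)$ covers the truncated sum on trajectories with an alarm.

*The regret.* In an episode of $\mathcal M_i$ with $i<k$, each executed proposal has $\Delta=w_ip_i$, and greedy actions have $\Delta=0$. The expected sum of $p_i$ up to the first veto is at most $1$. By (14) and (16), the episode has regret at most $\epsilon+w_i\le2w_i$. The same bound holds for $i=k$, since $w_k=H$.

There are $\tilde O(D/u_i)$ episodes in $\mathcal M_i$, and each unassigned episode has regret at most $\epsilon$. The regret of the phase is therefore
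$$\tilde O\big(DH^2/\epsilon+NH\epsilon\big).$$
If $NT\ge D$, every phase that starts has $\epsilon\ge\frac H2\sqrt{D/(NT)}$. Summing over phases gives $\tilde O(\sqrt{DH^2NT}+NH^2)$. The regret is always at most $NTH$, which also covers the case $NT<D$. ∎

## VII. Conclusion

We determined, up to logarithmic factors, how the minimax error of networked online reinforcement learning depends on the number of episodes, the number of rounds and the graph. Linear speedup to accuracy $\epsilon$ requires about $N\epsilon/H$ agents to explore together, and when more than a few are needed they must exchange information about $H$ times. Our logarithmic factors are large and have not been optimized. The results leave open the optimal number of bits, and the sharp horizon dependence when the transition kernel is the same at every step, as in discounted MDPs.
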